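# Nearest-Neighbor Sample Compression with Exponential Confidence: $\Theta(n\log^2 n)$ Distance Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many distances a nearest-neighbor compression scheme must evaluate to be Bayes-consistent with exponentially small failure probability. In bounded doubling spaces, and also in Hilbert space, any superlinear number is enough. Our main result is that this is false in general. We construct a noiseless distribution on the sequence space $c_0$, with well-separated classes, that defeats every learner evaluating $N$ distances and retaining at most $N^{1-\kappa}$ examples. Such a learner has error almost $1/2$ with probability at least $\exp(-\omega(N)N/\log^2N)$, where $\omega$ may diverge arbitrarily slowly. We match this bound with a 1-NN algorithm that works in every separable metric space and retains an arbitrarily slowly growing number of examples. For samples of size $n$, order $n\log^2n$ evaluations are therefore necessary and sufficient.

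## 1 Introduction

A nearest-neighbor compression scheme selects a few sample points, called prototypes, labels them, and predicts with the 1-NN rule. Kontorovich, Sabato and Weiss [14] proved that one such scheme, KSU [13], is strongly Bayes-consistent in bounded doubling spaces. Their proof also controls the failure probability: for large $n$,
$$\mathbb P[\mathrm{err}>R^*+\varepsilon]\le \delta_n+Ce^{-cn\varepsilon^2},$$
where $R^*$ is the Bayes risk and $\delta_n$ is any prescribed summable sequence of the form $e^{-o(n)}$. They further showed that KSU is consistent on an infinite-dimensional example where $k$-NN is not.

Later work improved both scope and speed. OptiNet [9] is strongly consistent in every separable metric space and runs in time $O(n^2)$. Proto-NN [8] has the same scope and needs only $O(nm)$ time, where its number $m$ of random prototypes may grow arbitrarily slowly. This speed costs confidence. On two equally likely points with different labels, Proto-NN outputs a constant classifier with probability at least $2^{1-m}$.

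This paper asks how far the training cost can be reduced if compression, exponential confidence and validity in infinite dimensions are all required.

**Main results.** We measure cost by the number of distances evaluated in training.

- Theorem 4, our main result, is a lower bound for all compression learners, including randomized ones that know the distribution. On one fixed distribution, $N$ evaluations cannot push the failure probability essentially below $\exp(-N/\log^2N)$. Exponential confidence thus requires $\Omega(n\log^2n)$ evaluations.
- Theorem 3 attains this rate in every separable metric space, for countably many labels.
- Theorem 2 shows that the logarithmic factors have a geometric cause. They disappear in totally bounded spaces, which include both settings of [14], and in Hilbert space.

**Related work.** To our knowledge, no superlinear lower bound on distance evaluations was known for consistent compression. The hardness result of [6] concerns minimizing the number of prototypes, and [11] studies error and compression rates in $\mathbb R^d$. Exponential bounds on the excess risk are studied in [10, 12] without computational constraints. The failure probability proved for OptiNet in [9] contains a term $n^{-2}$.

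Two lines of work outside classification are closest to our proofs. Grossman and Moshkovitz [7] showed how to find a biased coin in a large pile with $O(n\log^2n)$ tosses and failure probability $e^{-n}$. Lemma 8 is a version of their procedure. Gong and Sellke [4] proved that this rate is optimal for infinite-armed bandits, and we borrow their idea of letting a candidate deteriorate with the logarithm of the number of times it is tested. Their bound does not apply here, because a learner can compare candidates with each other and use the triangle inequality. By Theorem 2, this really does beat the bandit rate in many spaces.

Chang [1], and later Costa and Farokhnejad [3], proved lower bounds for *deterministic* metric median algorithms, using adversaries that push frequently queried points away from the others. We use that idea too. Our task is to make such an adversary so gentle that an i.i.d. sample from a fixed distribution imitates it with probability about $\exp(-N/\log^2N)$.

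Theorem 2 uses standard tools: farthest-first traversal [5] and repeated halving [2, 15, 17].

**Paper outline.** Section 2 fixes the model and Section 3 gives the algorithms. Section 4 states the results and two open problems. Sections 5 and 6 outline the upper and lower bounds. Complete proofs are in the appendices.

## 2 Setting and Notation

Let $(\mathcal X,\rho)$ be a separable metric space, $\mathcal Y$ a countable label set, and $\bar\mu$ a Borel distribution on $\mathcal X\times\mathcal Y$ with marginal $\mu$. The sample $(X_i,Y_i)_{i\in[n]}$ is i.i.d. from $\bar\mu$. We write $\mathrm{err}(h)=\mathbb P[h(X)\ne Y]$, and $h^*$ is a Bayes classifier, with error $R^*$. The distribution is *realizable* if $R^*=0$. The symbol $\log$ denotes the binary logarithm, and $u_+=\max\{u,0\}$.

An **$(N,m)$-learner** is a randomized algorithm that sees all the labels but accesses the points only by adaptively requesting values $\rho(X_i,X_j)$. On every run it makes at most $N$ requests and outputs a list of at most $m$ sample points, with labels of its choice. Other computation is free. It predicts with the 1-NN rule on this list, breaking ties in favor of the earliest prototype.

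A sequence of learners is **exponentially consistent** on $\mathcal X$ if, for every $\bar\mu$ and $\varepsilon>0$, its outputs satisfy $\mathbb P[\mathrm{err}(h_n)>R^*+\varepsilon]\le e^{-\Omega(n)}$. The implied constant may depend on $\bar\mu$ and $\varepsilon$.

The space $c_0$ consists of the real sequences tending to zero, with the supremum norm. A metric has *negative type* if $e^{-\lambda\rho}$ is a positive definite kernel for every $\lambda>0$. Hilbert spaces and $L_p$, $1\le p\le2$, have negative type [16].

## 3 Majority-based compression on a budget

Like KSU, our algorithm labels each Voronoi cell by majority vote. It differs in how it selects prototypes.

> **Algorithm 1.** *Input:* the sample, a budget $N$, and a power of two $m\ge16$ with $n,N\ge2^m$.
> 1. Let $t$ be the largest power of two not exceeding $\min\{n,N/(3m)\}$. Keep the first $t$ examples.
> 2. Select a list $P$ of at most $m$ of their points by one of the three methods below.
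> 3. Give each prototype the most frequent label in its Voronoi cell, or $Y_1$ if the cell is empty. Return the resulting 1-NN classifier $h_P$.

Note that $t\ge 2^m/(6m)\ge m^2$. Each method aims at a small *distortion*
$$D(P)=\frac1t\sum_{i\le t}\varphi_P(X_i),\qquad \varphi_P(x)=\min\{1,\rho(x,P)\}.$$

**Farthest.** Start with $X_1$. Then, $m-1$ times, append a point farthest from the current list.

**Halve** (for metrics of negative type). Put $\lambda=\sqrt{\ln m}$, and let $\Phi$ be a feature map with $\langle\Phi(x),\Phi(x')\rangle=e^{-\lambda\rho(x,x')}$. In round $j=0,1,\dots$, split the $t/2^j$ surviving points into blocks of size $B_j=\min\{t/2^j,\,m2^{\lfloor j/2\rfloor}\}$.

In each block, form pairs $(x_i,x_i')$ and let $z_i=\Phi(x_i)-\Phi(x_i')$. Choose signs $s_i$ in turn so that $\langle s_iz_i,\sum_{k<i}s_kz_k\rangle\le0$. Keep $x_i$ if $s_i=1$ and $x_i'$ otherwise. Stop when $m$ points survive.

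**Probe.** Start with $P=(X_1)$. For $k=2,\dots,m$, append the point, if any, returned by $\mathrm{Find}(1/k,\lfloor N/(2k^2)\rfloor)$.

To define Find, regard each $j\in[t]$ as a coin. A *toss* draws $i\in[t]$ uniformly and returns $(\varphi_P(X_i)-\rho(X_i,X_j))_+\in[0,1]$. Its mean is
$$G(j)=D(P)-D(P\cup\{X_j\}).$$

> **Find$(a,T)$.** Put $\beta=a/(6\log T)$ and $k_i=2^i\lceil 4/(a\beta^2)\rceil$. Let $I$ be the largest $i\ge1$ with $k_i\le T/4$, and return nothing if there is none.
>
> A *trial* draws a uniform coin and runs phases $i=1,\dots,I$. Phase $i$ makes $k_i$ fresh tosses and rejects the coin, ending the trial, if their average is below $a-2i\beta$.
>
> Repeat trials and return the first coin that passes all phases. Give up after $T$ tosses.

**Proposition 1.** *With each of the three methods, Algorithm 1 is an $(N,m)$-learner.*

*Proof.* There are at most $tm\le N/3$ distances from prototypes to the $t$ points. They suffice for the vote, for Farthest, and for maintaining $\varphi_P$. Halve also needs the distances within blocks, which number at most $\sum_j (t/2^j)B_j/2\le 3tm/2\le N/2$. Probe also needs one distance per toss, and $\sum_{k\ge2}N/(2k^2)<N/3$. ∎

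## 4 Main results

We begin with spaces in which confidence is cheap. Bounded doubling spaces are totally bounded, and so is the space of Preiss used in [14].

**Theorem 2.** *Run Algorithm 1 with Farthest on a totally bounded space, or with Halve on a space of negative type. For every $\bar\mu$ and $\varepsilon\in(0,1)$ there is $m_0$ such that, whenever $m\ge m_0$,*
$$\mathbb P[\mathrm{err}(h_P)>R^*+\varepsilon]\le\exp\big(-\varepsilon^2\min\{n,N/m\}/18\big).$$

Since $m$ may grow arbitrarily slowly, the exponent is essentially linear in $N$ until the sample is exhausted. Without a geometric assumption we lose two logarithms.

**Theorem 3.** *Run Algorithm 1 with Probe on any separable metric space. For every $\bar\mu$ and $\varepsilon\in(0,1)$ there are $c>0$ and $m_0$ such that, whenever $m\ge m_0$,*
$$\mathbb P[\mathrm{err}(h_P)>R^*+\varepsilon]\le\exp\big(-cN/\log^2N\big)+\exp(-\varepsilon^2n/6).$$

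Our main result is that this loss cannot be reduced by any diverging factor.

**Theorem 4.** *Let $\omega(N)\to\infty$. There is a realizable distribution on $c_0\times\{0,1\}$, with bounded support and with its two classes at distance $1$, that has the following property. For every $\kappa>0$, all sufficiently large $N$, and every sample size $n$, the output $h$ of every $(N,N^{1-\kappa})$-learner satisfies*
$$\mathbb P[\mathrm{err}(h)\ge0.49]\ \ge\ \exp\big(-\omega(N)\,N/\log^2N\big).$$
*This remains true if the learner may replace the 1-NN rule by any function of the distances from the test point to the prototypes.*

**Corollary 5.** *Let $m_n\to\infty$, with $m_n\le n^{1-\kappa}$ for some $\kappa>0$.*

1. *On spaces that are totally bounded or of negative type, exponentially consistent $(N_n,m_n)$-learners exist whenever $N_n/n\to\infty$.*
2. *On $c_0$ they exist if and only if $N_n=\Omega(n\log^2n)$. In that case one sequence of learners works on all separable metric spaces.*

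*Proof.* For existence, apply Theorem 2 or 3 with $m$ the largest power of two not exceeding $\min\{m_n,\log n,N_n/n\}$.

Conversely, suppose $N_n/(n\log^2n)\to0$ along a subsequence. We may increase $N_n$ to at least $n$, and thin the subsequence so that $N_n$ is strictly increasing along it. Along it, $m_n\le N_n^{1-\kappa}$ and $b_n:=N_n/(n\log^2N_n)\to0$. Choose a diverging $\omega$ with $\omega(N_n)=b_n^{-1/2}$ on the subsequence. Theorem 4 gives failure probability at least $e^{-n\sqrt{b_n}}$ there. ∎

Theorem 4 needs some limit on the number of prototypes. On its distribution, keeping the first $m$ examples costs no evaluations and gives error at most $0.01$ except with probability $e^{-\Omega(m)}$ (see Section 6). So for slowly growing $\omega$, the limit $N^{1-\kappa}$ cannot be raised to $N/\log N$ on this distribution.

**Open problem 1.** Which Banach spaces require $n\log^2n$ evaluations? Does finite cotype remove the logarithms?

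**Open problem 2.** Are $\Omega(n\log^2n)$ evaluations necessary for a 1-NN learner that may keep any number of prototypes but must be exponentially consistent on all distributions, including noisy ones?

## 5 Exponential consistency on a budget

The proofs of Theorems 2 and 3, in Appendix B, have three stages.

1. By separability, most sample points lie in clusters that have small diameter and contain a constant fraction of the sample (Lemma 6).
2. Every short list with small distortion gives a nearly optimal majority-vote classifier (Lemma 7). The statement is uniform over lists, so it does not matter how $P$ was selected.
3. Each method achieves small distortion. Farthest and Halve are deterministic and add nothing to the failure probability. For Probe, as long as the distortion is large, some cluster is far from $P$ and each of its points is a good coin. Find returns a useful coin except with probability $\exp(-\Omega(N/\log^2N))$ (Lemma 8), and a bounded number of successes is enough.

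## 6 A lower bound in infinite dimensions

The hard distribution has one independent component for each budget $N$. That component produces rare outliers, and it perturbs all distances by a small noise that makes the outliers hard to locate precisely.

**Example 1.** For large $N$, put
$$L=\lceil\log N\rceil,\quad H=\min\{\omega(N)^{1/5},L^{1/4}\},\quad w=\lceil L/H^2\rceil,\quad K=\lceil L/H\rceil,\quad M=3N.$$
Here $w$ is the width of the noise, and $K$ is the height at which an outlier becomes useless. As $N\to\infty$,
$$w^2\ge L,\qquad w/K\to0,\qquad K/L\to0,\qquad N/w^2=o\big(\omega(N)N/\log^2N\big).\tag{1}$$
Let $\alpha_i=(w-|i|)_+$. Let $p$ be the distribution on the integers $|i|\le3w$ with $p(i)$ proportional to $\alpha_i^2+1$.

A point of the finite set $F_N$ is a triple $u=(v,i,\xi)$. The random point $U_N\in F_N$ has three independent parts:

- a *profile* $v\in\{0,\dots,L\}^M$ with independent entries, each taking each nonzero value with probability $N^{-4}$;
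- a *name* $i$, uniform in $[M^2]$;
- a *table* $\xi$ of $M^2$ independent entries with law $p$.

For $u=(v,i,\xi)$ and $u'=(v',i',\xi')$, define $\zeta(u,u')$ to be $\xi_{i'}$ if $i<i'$, to be $\xi'_i$ if $i'<i$, and to be $0$ if $i=i'$. For $u\ne u'$ set
$$d_N(u,u')=\min\Big\{2,\ \frac{\|v-v'\|_\infty+9w+\zeta(u,u')}{K}\Big\}.$$
This is a metric, because $9w+\zeta$ is symmetric and lies in $[6w,12w]$. The points with zero profile form a set of diameter at most $12w/K$. The profile of $U_N$ is nonzero with probability at most $3L/N^3$.

Fix $o\in F_N$ with zero profile. The map $\iota_N(u)=(d_N(u,f)-d_N(o,f))_{f\in F_N}$ is an isometry into a finite-dimensional supremum-norm space, and it sends $o$ to $0$. Choose $N_0$ so that $12w/K\le1/2$ for all $N\ge N_0$ and $\sum_{N\ge N_0}3L/N^3\le0.01$. With $Y$ a fair bit and all variables independent, let
$$X=\big(Y,\ \iota_{N_0}(U_{N_0}),\ \iota_{N_0+1}(U_{N_0+1}),\dots\big).$$
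By Borel–Cantelli, almost surely only finitely many profiles are nonzero. Hence $X\in c_0$ by (1), and
$$\rho(X,X')=\max\Big\{|Y-Y'|,\ \sup_N d_N(U_N,U_N')\Big\}.\tag{2}$$
Let $\bar\mu$ be the law of $(X,Y)$.

Statistically, this problem is easy. Call a point *typical* if all its profiles vanish. Typical points carry at least 99% of the mass. Two of them are within $1/2$ if their labels agree, while points with different labels are always at least $1$ apart. Any correctly labeled list containing a typical point of each class therefore has error at most $0.01$.

The difficulty lies in being very sure that a prototype is not an outlier. In Appendix C, an adversary raises a point by one unit whenever its number of queries doubles. It drags along just enough other points to respect the triangle inequality. At the end it raises every prototype to height at least $K$.

The adversary's answers are then out of date, but at most $O(N2^{-k})$ of them are off by $k$ units or more. A shift of $O(1)$ units can be blamed on noise of width $w$ at a cost of $O(1/w^2)$ in log-probability. A true sample therefore imitates the adversary with probability $\exp(-O(N/w^2))$. Since $X$ lies in $c_0$ as long as $w/K\to0$, we can take $w$ almost as large as $\log N$.

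## Appendix A. Background on samples in separable spaces

For each $\theta\in(0,1)$ fix $\theta'>0$ with $2(\theta')^{\theta}\le e^{-1}$. A union bound over subsets of $[t]$ shows that, for every Borel set $A$,
$$\mu(A)\le\theta'\quad\Longrightarrow\quad\mathbb P\big[\#\{i\le t:X_i\in A\}>\theta t\big]\le2^t(\theta')^{\theta t}\le e^{-t}.\tag{3}$$

**Lemma 6.** *For every $\sigma\in(0,1)$ there is $b>0$ such that, for every $t$, the following holds with probability at least $1-e^{-t}$. All but at most $\sigma t/2$ of the indices in $[t]$ belong to a* cluster*, meaning a set of at least $bt$ indices whose points are pairwise within $\sigma/8$.*

*Proof.* Partition $\mathcal X$ into countably many Borel sets of diameter at most $\sigma/8$. With $\theta=\sigma/4$, choose $J$ of them with total mass at least $1-\theta'$, and put $b=\sigma/(4J)$. By (3), with the stated probability at most $\sigma t/4$ points fall outside these $J$ sets. At most $\sigma t/4$ more lie in those of the $J$ sets that contain fewer than $bt$ points. ∎

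**Lemma 7.** *For every $\varepsilon\in(0,1)$ there is $\sigma\in(0,1)$ such that, for large $t$, the following holds with probability at least $1-e^{-0.4\varepsilon^2t}$. Every list $P$ of at most $\sqrt t$ sample points with $D(P)\le\sigma$ satisfies $\mathrm{err}(h_P)\le R^*+\varepsilon$.*

*Proof.* Put $\theta=\varepsilon/100$. Borel probability measures on metric spaces are inner regular with respect to closed sets. So there are finitely many closed sets $C_y\subseteq\{h^*=y\}$ with total mass above $1-\theta'$.

Remove from each $C_y$ the points within $2\gamma$ of the union of the others. The removed mass tends to zero with $\gamma$, so we can fix $\gamma\in(0,1)$ for which the total mass is still above $1-\theta'$. Put $\sigma=\theta\gamma$.

Except with probability $e^{-t}$, at most $\theta t$ sample points lie outside $\bigcup_yC_y$. If $D(P)\le\sigma$, at most $\theta t$ points are farther than $\gamma$ from $P$. Any two of the remaining points that share a Voronoi cell are within $2\gamma$, so $h^*$ agrees on them. Some labeling of the cells thus agrees with $h^*$ on all but $2\theta t$ points. Majority vote minimizes the number of sample mistakes, so $h_P$ makes at most $2\theta t$ more mistakes than $h^*$.

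We finish with the encoding of [14, Proposition 1]. The classifier $h_P$ is determined by the indices of its prototypes and the indices of examples carrying their labels. After padding by repetition, there are at most $t^{2\sqrt t}$ choices of indices.

Fix one choice and condition on the examples it names. Suppose the resulting classifier has excess error above $\varepsilon$. On the other examples, its loss minus that of $h^*$ is i.i.d. in $[-1,1]$ with mean above $\varepsilon$. For it to make at most $2\theta t$ more mistakes than $h^*$, these differences must average at most $3\theta$ when $t$ is large. By Hoeffding's inequality, the total failure probability is at most
$$e^{-t}+t^{2\sqrt t}\exp\big(-(t-2\sqrt t)(0.97\varepsilon)^2/2\big),$$
which is at most $e^{-0.4\varepsilon^2t}$ for large $t$. ∎

## Appendix B. Proofs of the upper bounds

Fix $\bar\mu$ and $\varepsilon$. Take $\sigma$ from Lemma 7 and then $b$ from Lemma 6. Recall that $m\le\sqrt t$. For large $m$, the conclusions of both lemmas hold except with probability $e^{-\varepsilon^2t/3}$. Fix a sample on which they hold. It remains to obtain $D(P)\le\sigma$. By Lemma 6,
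$$\text{if every clustered point is within }\sigma/2\text{ of }P,\text{ then }D(P)\le\sigma.\tag{4}$$

### B.1 Proof of Theorem 2

Suppose Farthest leaves a point farther than $\sigma$ from $P$. Then its $m$ prototypes are pairwise more than $\sigma$ apart. In a totally bounded space this is impossible for large $m$.

For Halve, consider a block of size $B$. Since $\|z_i\|^2\le2$, the choice of signs gives $\|\sum_is_iz_i\|^2\le B$. The mean of $\Phi$ over the kept half differs from its mean over the block by $B^{-1}\sum_is_iz_i$, which has norm at most $B^{-1/2}$. Averaging over blocks and summing over rounds gives
$$\Big\|\frac1m\sum_{x\in P}\Phi(x)-\frac1t\sum_{i\le t}\Phi(X_i)\Big\|\le\sum_jB_j^{-1/2}\le\frac1{\sqrt m}\Big(\sum_{k\ge1}2^{-k/2}+\sum_{j\ge0}2^{-\lfloor j/2\rfloor/2}\Big)\le\frac{10}{\sqrt m}.$$
Take the inner product with the unit vector $\Phi(X_i)$ of a clustered point. Since $m=e^{\lambda^2}$, for large $m$ we get
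$$e^{-\lambda\rho(X_i,P)}\ge be^{-\lambda\sigma/8}-10e^{-\lambda^2/2}\ge e^{-\lambda\sigma/2}.$$
Now (4) applies. In both cases the theorem follows from $t\ge\min\{n,N/m\}/6$. ∎

### B.2 Proof of Theorem 3

**Lemma 8** (after [7]). *For each $a\in(0,1]$ there are $c_a>0$ and $T_a$ with the following property. If $T\ge T_a$ and at least a fraction $a$ of the coins have mean at least $a$, then $\mathrm{Find}(a,T)$ returns a coin of mean at least $a/2$, except with probability $\exp(-c_aT/\log^2T)$.*

*Proof.* We have $I\le\log T$ and $T/8<k_I\le T/4$. The last threshold is at least $a/2+\beta$. By Hoeffding's inequality and a union bound over at most $T$ trials, a coin of mean below $a/2$ is returned with probability at most $Te^{-\beta^2T/4}$.

It remains to bound the probability of giving up. A coin of mean at least $a$ passes phase 1 with probability at least $1/2$. Hence a trial ends by rejection in phase 1 with probability at most $1-a/2$.

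Now let $i\ge2$. A coin of mean at most $a-(2i-1)\beta$ passes phase $i-1$ with probability at most $e^{-2\beta^2k_{i-1}}$. A coin of larger mean fails phase $i$ with probability at most $e^{-2\beta^2k_i}$. Either way, rejection occurs in phase $i$ with probability at most $e^{-\beta^2k_i}$, and such a trial uses at most $2k_i$ tosses.

Let $W$ be the number of tosses in a trial, and put $\nu=a/(8k_1)$. Since $2\nu\le\beta^2/2$ and $\beta^2k_i\ge2^{i+2}/a$,
$$\mathbb E\big[e^{\nu W}\mathbf 1[\text{rejection}]\big]\le(1-a/2)e^{a/8}+\sum_{i\ge2}e^{-2^{i+1}/a}\le1-a/8.$$
A trial uses at most $T/2$ tosses. So if Find gives up, then for some $r$ the first $r$ trials are all rejections and together use at least $T/2$ tosses. By independence and Markov's inequality, this has probability at most
$$\sum_{r\ge1}(1-a/8)^re^{-\nu T/2}\le(8/a)e^{-\nu T/2}.$$
For fixed $a$, both $\nu$ and $\beta^2$ have order $1/\log^2T$. ∎

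Suppose $D(P)>\sigma$ at some round of Probe. By (4), some cluster contains a point farther than $\sigma/2$ from $P$. Then $\varphi_P\ge3\sigma/8$ on the whole cluster, so each of its at least $bt$ members has $G\ge b\sigma/4$. The hypothesis of Lemma 8 therefore holds with $a=1/k$ for every $k\ge k_-:=\lceil4/(b\sigma)\rceil$.

Choose $k_+$ with $\sum_{k=k_-}^{k_+}1/(2k)>1$, and take $m_0\ge k_+$. The distortion lies in $[0,1]$ and never increases, and a successful round $k$ decreases it by at least $1/(2k)$. So if the final distortion exceeds $\sigma$, then Find failed in one of the rounds $k_-,\dots,k_+$ although its hypothesis held. Since $k_+$ depends only on $\bar\mu$ and $\varepsilon$, this has probability $\exp(-\Omega(N/\log^2N))$.

Finally, consider the term $e^{-\varepsilon^2t/3}$. Either $t\ge n/2$, which gives the second term in the theorem, or $t\ge N/(6m)\ge N/(6\log N)$, in which case it is absorbed by the first. ∎

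## Appendix C. Proof of the lower bound

We prove Theorem 4 for the distribution of Example 1. Section C.1 reduces learning to a query game, Section C.2 constructs an adversary for it, and Section C.3 shows that a random sample imitates the adversary.

Fix $\kappa$. By (1), we may take $N\ge N_0$ so large that
$$w\ge4,\qquad K\le L,\qquad 2^{K+w}\le N^\kappa,\qquad 2^{1-w}(1+\ln N)\le\tfrac12,\qquad 9L/N^2\le\tfrac12.\tag{5}$$
Fix any $n$ and any $(N,N^{1-\kappa})$-learner. We may assume that it never repeats a query and never compares an index with itself.

### C.1 Preliminaries

From now on, "profile" refers to component $N$. Call a run *bad* if the profile of every prototype has supremum norm at least $K$.

**Lemma 9.** *After a bad run, $\mathrm{err}(h)\ge0.49$.*

*Proof.* A test point has zero profile with probability at least $0.99$. Its $d_N$-distance to every prototype is then at least $1$. By (2), its distances to the prototypes do not depend on its label, which is a fair bit independent of its components. Any function of these distances errs with conditional probability at least $1/2$. ∎

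**The query game.** Condition on the learner's coins, the labels, and all components other than $N$ of the sample points. The $N$-th components remain i.i.d.

The learner mentions at most $M=3N$ sample points in its queries and output. Number them $1,2,\dots$ in order of first mention. The component of an unmentioned point is independent of everything seen so far. We may therefore draw $M$ independent copies of $U_N$ in advance and assign them in this order.

With probability at least $1/2$, the $M$ names are distinct. Condition on any choice of distinct names. Different pairs then read different table entries, so the values $\zeta$ for the pairs are i.i.d. with law $p$, independently of the profiles. The answer to a query $e=\{y,z\}$ is determined by the conditioned data and the integer
$$\tau_e=\|v(y)-v(z)\|_\infty+\zeta_e,\tag{6}$$
where $v(y)$ is the profile of point $y$.

The learner is now a deterministic decision tree of depth at most $N$ that branches on these integers. On impossible branches, define it arbitrarily within its budgets. A *transcript* is a path from the root to a leaf. For an array $v=(v(1),\dots,v(M))$ of profiles, let $\mathbb P_v$ be the law of the transcript under (6).

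The adversary will use the narrower noise law $q(i)=\alpha_i^2/A$, where $A=\sum_i\alpha_i^2=(2w^3+w)/3$.

**Lemma 10.** *For every integer $0\le\delta\le2w$, the law $q(\cdot+\delta)$ is supported in $[-3w,3w]$, and*
$$Z_\delta:=\sum_{|i|\le3w}\frac{q(i+\delta)^2}{p(i)}\le1+\frac{21(1+\delta)^4}{w^2}.$$

*Proof.* The support claim is immediate. For $|i|\le 3w$ put $f_i=\alpha_{i+\delta}^2$ and $g_i=\alpha_i^2+1$. Then $\sum f_i=A$ and $\sum g_i=A':=A+6w+1\le2A$. Since $A'(2A-A')\le A^2$,
$$Z_\delta=\frac{A'}{A^2}\Big(2A-A'+\sum_i\frac{(f_i-g_i)^2}{g_i}\Big)\le1+\frac2A\sum_i\frac{(f_i-g_i)^2}{g_i}.$$
We have $|f_i-g_i|\le2\delta\alpha_i+\delta^2+1$. By Cauchy–Schwarz,
$$(f_i-g_i)^2\le\big(4\delta^2+(\delta^2+1)^2\big)g_i\le(1+\delta)^4g_i.$$
There are at most $7w$ terms, and $A\ge2w^3/3$. ∎

### C.2 The adversary

The adversary maintains a graph on $[M]$ with positive integer edge lengths, initially without edges. Let $\mathrm{dist}$ be its shortest-path distance, which may be infinite. Each vertex $x$ has a radius
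$$r_x=(\lfloor\log\deg x\rfloor-w)_+,$$
with $r_x=0$ if $x$ is isolated. The *current profile* of a vertex $y$ has entries
$$v_x(y)=(r_x-\mathrm{dist}(x,y))_+,\qquad x\in[M].$$
On a query $e=\{y,z\}$, the adversary does the following.

1. It computes $\ell_e=\|v(y)-v(z)\|_\infty$ from the current profiles.
2. It answers $\ell_e$ plus a fresh draw from $q$.
3. It inserts the edge $e$ with length $\ell_e+2w$, and then updates $r_y$ and $r_z$.

When the learner stops, the adversary replaces $r_x$ by $\max\{r_x,K\}$ for every prototype $x$. Let $v^*$ be the resulting array of profiles. Its entries lie in $\{0,\dots,L\}$, and every prototype $x$ has $v^*_x(x)\ge K$. The *drift* of a query $e=\{y,z\}$ is
$$\delta_e=\|v^*(y)-v^*(z)\|_\infty-\ell_e.$$

**Lemma 11.** *On every run against the adversary:*

1. *$0\le\delta_e\le2w$ for every query $e$;*
2. *$v^*$ has at most $s:=\lfloor6N2^{-w}\rfloor$ nonzero entries;*
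3. *for every $k\ge1$, at most $12N2^{-k}$ queries have $\delta_e\ge k$.*

*Proof.* **Part 1.** The function $v_x$ is the least nonnegative function that equals $r_x$ at $x$ and changes along each edge by at most the length of that edge. When $e$ is inserted, $v_x$ already satisfies the new constraint, because $|v_x(y)-v_x(z)|\le\ell_e$. So inserting an edge changes no profile.

Raising $r_x$ in a fixed graph cannot decrease any difference $|v_x(y)-v_x(z)|$. Indeed, if $\mathrm{dist}(x,y)\le\mathrm{dist}(x,z)$ and the former is finite, this difference equals
$$\min\{(r_x-\mathrm{dist}(x,y))_+,\ \mathrm{dist}(x,z)-\mathrm{dist}(x,y)\}.$$
If both distances are infinite, it stays zero. Hence $\delta_e\ge0$.

At all times $\|v(y)-v(z)\|_\infty\le\mathrm{dist}(y,z)$. The final distance is at most $\ell_e+2w$, so $\delta_e\le2w$.

**A growth estimate.** Call $e=\{y,z\}$ *redundant* if $\ell_e=\mathrm{dist}(y,z)$ when it is queried, and *essential* otherwise. Graph distances never increase. Hence a redundant edge has zero drift and lies on no shortest path.

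Suppose $e$ is essential. At the time of the query,
$$\mathrm{dist}(y,z)>\ell_e\ge v_y(y)-v_y(z)=\min\{r_y,\mathrm{dist}(y,z)\},$$
so $\ell_e\ge r_y$. If $e$ is the $i$-th edge inserted at $y$, then $y$ had degree $i-1$ at that time. The definition of $r_y$ now gives
$$i\le2^{\ell_e+w+1}.\tag{7}$$
By (7) and (5), every vertex $y$ satisfies
$$\sum_{e\ni y,\ e\text{ essential}}2^{-(\ell_e+2w)}\le2^{1-w}\sum_{i\le N}\frac1i\le\frac12.$$
For the rest of the proof, distances and radii are the final ones. The walks from $x$ consisting of $j$ essential edges have total weight $\sum2^{-\text{length}}\le2^{-j}$. Summing over $j\ge0$ yields
$$\sum_y2^{-\mathrm{dist}(x,y)}\le2.\tag{8}$$
A vertex with $r_x>0$ either has $2^{r_x+w}\le\deg x$ or is a prototype with $r_x=K$. Therefore, by (5),
$$\sum_{x:\,r_x>0}2^{r_x+w}\le2N+N^{1-\kappa}2^{K+w}\le3N.\tag{9}$$

**Part 2.** If $v_x^*(y)>0$, then $r_x>0$ and $2^{r_x-\mathrm{dist}(x,y)}\ge1$. By (8) and (9), there are at most $2\cdot3N2^{-w}$ such pairs $(x,y)$.

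**Part 3.** Suppose $\delta_e\ge k\ge1$. Then $e$ is essential. Since profiles are nonnegative, some vertex $x$ and some endpoint $y$ of $e$ satisfy $v_x^*(y)\ge\ell_e+k$. Thus $r_x>0$ and
$$\ell_e\le r_x-\mathrm{dist}(x,y)-k.$$
By (7), a given pair $(x,y)$ accounts for at most $2^{r_x-\mathrm{dist}(x,y)-k+w+1}$ such edges. Summing over $y$ with (8) and over $x$ with (9) gives $12N2^{-k}$. ∎

Part 3 implies that, for an absolute constant $C_0$,
$$\sum_e(1+\delta_e)^4\le N+12N\sum_{k\ge1}(1+k)^42^{-k}=C_0N.\tag{10}$$

### C.3 From the adversary to a random sample

Let $\mathbb Q$ be the law of the transcript against the adversary. The array $v^*$ is a function of the transcript. By part 2 of Lemma 11, it takes at most $(M^2L+1)^s$ values. Hence there is a fixed array $v$, with at most $s$ nonzero entries, such that the set $E$ of transcripts with positive $\mathbb Q$-probability and $v^*=v$ satisfies
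$$\mathbb Q(E)\ge(M^2L+1)^{-s}.\tag{11}$$

Fixing $v$ removes the dependence of the drift on future answers. At a node of the tree with query $e=\{y,z\}$, put
$$\delta_e'=\|v(y)-v(z)\|_\infty-\ell_e.$$
This number is determined by the earlier answers, and along a transcript in $E$ it equals $\delta_e$.

At each node with $0\le\delta_e'\le2w$, Lemma 10 lets us define a probability distribution on answers by
$$\pi_e(j)=\frac{q(j-\ell_e)^2}{Z_{\delta'_e}\;p(j-\ell_e-\delta'_e)},$$
with $0/0=0$. Define $\pi_e$ arbitrarily at the other nodes. Together these distributions define a law $\Pi$ on transcripts.

For $\tau\in E$ we have
$$\mathbb Q(\tau)=\prod_eq(\tau_e-\ell_e),\qquad \mathbb P_v(\tau)=\prod_ep(\tau_e-\ell_e-\delta_e)>0.$$
Lemma 10 and (10) give
$$\frac{\mathbb Q(\tau)^2}{\mathbb P_v(\tau)}=\Pi(\tau)\prod_eZ_{\delta_e}\le\Pi(\tau)\,e^{21C_0N/w^2}.$$
By Cauchy–Schwarz,
$$\mathbb Q(E)^2\le\mathbb P_v(E)\sum_{\tau\in E}\frac{\mathbb Q(\tau)^2}{\mathbb P_v(\tau)}\le\mathbb P_v(E)\,e^{21C_0N/w^2}.\tag{12}$$

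The $M$ random profiles form exactly the array $v$ with probability at least
$$N^{-4s}(1-LN^{-4})^{M^2}\ge\tfrac12N^{-4s}.$$
If they do, and the transcript lies in $E$, then the run is bad. Combining this with (11), (12) and the probability of distinct names gives
$$\mathbb P[\text{bad run}]\ge\tfrac14\,N^{-4s}\,(M^2L+1)^{-2s}\,e^{-21C_0N/w^2}.$$
This bound is the same for all values of the conditioned data, so it holds unconditionally.

Since $L\le w^2$, we have $sL\le6Nw^22^{-w}=O(N/w^2)$. The bound is therefore at least $\exp(-CN/w^2)$ for an absolute constant $C$. By (1), this exceeds $\exp(-\omega(N)N/\log^2N)$ for all large $N$, uniformly in $n$ and in the learner. Lemma 9 completes the proof of Theorem 4. ∎
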